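# The Information Cost of Consistency: A Sharp Trade-off for Gaussian Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

The Information-Autoencoding family optimizes mutual information under the constraint that encoder and decoder define the same joint distribution. We ask how closely this constraint can be met with $R$ nats of information. The prior is standard normal, and both conditionals are Gaussian with arbitrary measurable means and covariances. Take a scalar latent variable and scalar non-Gaussian data whose monotone transport map is bi-Lipschitz with bounded derivatives. We prove that the smallest KL divergence between the two joints is $(C_q+o(1))e^{-4R}$, where $C_q$ is an explicit weighted mean square of the Schwarzian derivative of that map. With $d$ data and latent coordinates, full covariances and a similarly regular Brenier map, we construct models with divergence $O(e^{-4R/d})$. For real analytic log-densities whose derivative along some line is not rational, no fixed latent dimension permits faster than exponential decay.

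## 1 Introduction

Many objectives for latent variable models are Lagrangians of one problem: optimize the mutual information between data and code, subject to consistency of encoder and decoder. This is the thesis of the Information-Autoencoding paper (Anonymous; published in revised form as Zhao et al., 2018). Its Section 4.1 argues that a flexible model can attend to consistency once its information stops growing. The evidence is a Gaussian encoder and decoder with learned variances, fitted to a mixture of two normal distributions on the line.

That argument treats information and consistency as goals which enough capacity can meet together. For Gaussian conditionals, exact consistency confines the model to a finite-dimensional family (Bhattacharyya, 1943; Arnold and Strauss, 1991; Shekhovtsov et al., 2022). Approximate consistency is possible as the noise vanishes (Dai and Wipf, 2019), but the information then diverges. These results do not say how much information a given accuracy requires.

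We answer this question, with the sharp constant, in the scalar setting of that experiment. For regular non-Gaussian data, the best consistency error at information $R$ is asymptotic to $C_qe^{-4R}$. Each further bit therefore divides the optimal error by about sixteen. The lower bound covers all measurable mean and variance functions, so no network architecture or training objective can beat it. An explicit model attains it. As a consequence, we find the information and the constraint violation that a large Lagrange multiplier selects. We also prove exponential upper and lower bounds in higher dimensions, under the assumptions of Theorems 2 and 3.

Section 2 defines the trade-off, Section 3 states the theorems, and Section 4 applies them. Complete proofs are in the appendix.

## 2 Consistency under an Information Budget

### 2.1 Gaussian Models

Let $q$ be a data density on $\mathbb R^d$, and let $\gamma$ denote the standard normal density in any dimension.

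**Definition 1.** A *Gaussian model* with latent dimension $k$ is a pair of densities on $\mathbb R^d\times\mathbb R^k$,
$$P(x,z)=\gamma(z)\,\mathcal N(x;\mu(z),\Sigma(z)),\qquad Q(x,z)=q(x)\,\mathcal N(z;m(x),V(x)),\tag{1}$$
with measurable means and measurable positive definite covariances. Its *information* $I$ is the mutual information of $x$ and $z$ under $Q$. When $d=k=1$ we write $\Sigma=\sigma^2$ and $V=\tau^2$.

The model is consistent when $P=Q$. We measure the violation by $D=\iint Pf(Q/P)$, for a fixed continuous $f$ satisfying
$$f(t)\sim\tfrac12(t-1)^2\ \text{ as }t\to1,\qquad c(\sqrt t-1)^2\le f(t)\le C(t-1)\log t.\tag{2}$$
Here and below, $c$ and $C$ denote positive constants. Condition (2) covers $D_{\rm KL}(Q\|P)$, which is the negative ELBO minus the data entropy. It also covers the reverse KL divergence and four times the Jensen-Shannon divergence used by ALI/BiGAN.

### 2.2 A Budgeted Primal Problem

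**Definition 2.** The *consistency frontier* is
$$\Delta(R)=\inf\{D:\ \text{Gaussian models with } I\le R\}.\tag{3}$$

**Definition 3.** The density $q$ is *regular* if it is the law of $g(z)$ for $z\sim\gamma$, where $g=\nabla\psi$, the Hessian $G=\nabla^2\psi$ satisfies $c\,\mathrm{Id}\preceq G\preceq C\,\mathrm{Id}$, and $G$ has bounded continuous derivatives up to order three.

Thus $g$ is the Brenier map. On the line, $g=F^{-1}\circ\Phi$, where $F$ and $\Phi$ are the distribution functions of $q$ and $\gamma$. Finite normal mixtures on the line with a common variance are regular (Appendix A).

### 2.3 Relationship with Existing Results

**1)** Dai and Wipf (2019) construct Gaussian models, with constant decoder variance, whose likelihood and posterior errors vanish in a limit. Their theorem gives no rate. Reizinger et al. (2022) analyze the small-noise limit for a fixed decoder.

**2)** Shekhovtsov et al. (2022) prove the closest earlier obstruction: nearly consistent exponential family models are near the finite-dimensional consistent family. Their theorem assumes finite spaces and probabilities bounded below. This excludes the nearly deterministic regime studied here.

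**3)** Alemi et al. (2018) observe that rate plus distortion is at least the data entropy. For $D=D_{\rm KL}(Q\|P)$, the frontier is the smallest slack in their inequality. Biroli et al. (2026) bound the required rate by dependence among data coordinates when the decoder factorizes. That obstruction is absent in one dimension.

**4)** Zhao et al. (2018) relax consistency to an inequality and prove strong duality for unrestricted discrete conditionals, with convex bounds in place of mutual information. They do not evaluate the optimum for Gaussian models.

## 3 The Consistency Frontier

### 3.1 The Sharp Law on the Line

The Schwarzian derivative of $g$ is $Sg=g'''/g'-\frac32(g''/g')^2$. With expectations over $z\sim\gamma$, put
$$J=\mathbb E\big[(Sg/g')^2\big],\qquad N_q=\exp\big(2\,\mathbb E\log g'\big).$$
The number $N_q$ is the entropy power of the data.

**Theorem 1.** *Let $d=k=1$, and let $q$ be regular and not Gaussian. Then $\Delta(R)>0$ for every finite $R$, and*
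$$\lim_{R\to\infty}e^{4R}\Delta(R)=C_q:=\frac{N_qJ}{12}\in(0,\infty).\tag{4}$$

We outline the argument here. For the upper bound, write $x=g(y)$ and take
$$p(x|z)=\mathcal N\big(g(z)+\tfrac{\epsilon^2}2\nabla\log\gamma(z),\ \epsilon^2G(z)\big),\qquad q(z|x)=\mathcal N\big(y+\tfrac{\epsilon^2}2\nabla\log q(x),\ \epsilon^2G(y)^{-1}\big).\tag{5}$$
A decoder variance proportional to $g'$ cancels the leading skewness of the posterior. After a small correction to the encoder variance, the leading error is a kurtosis term proportional to $Sg$.

Gaussian kernels with Hessian covariance, and the associated mirror Langevin diffusions, are known approximations to Schrödinger bridges (Pal, 2019; Mulcahy and Pal, 2025). What we need is the order to which the two kernels in (5) agree with each other.

The lower bound must derive this structure from measurability alone, and it has three parts.

1. At the scale of the encoder noise, a nearly consistent model resembles a straight Gaussian strip. No local adjustment of means and variances removes the kurtosis term.
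2. The strip can be continued step by step into the tails, with the product of its two widths nearly constant.
3. The strip follows a curve on which $F(x)-\Phi(z)$ is constant. A nonzero constant is too costly in the tail of the prior, so the curve is the graph of $g$.

The first part adapts the interpolation argument behind the theorem of Arnold and Strauss (1991). The plan of proving rigidity and then linearizing comes from the theory of thin elastic bodies (Friesecke et al., 2002).

### 3.2 Higher Dimensions

**Theorem 2.** *If $q$ is regular on $\mathbb R^d$ and $k\ge d$, then $\Delta(R)=O(e^{-4R/d})$ as $R\to\infty$.*

**Theorem 3.** *Suppose that $\log q$ is real analytic on $\mathbb R^d$, and that its derivative along some line is not a rational function. For each $k$ there is $C=C(q,k,f)$ such that $\Delta(R)\ge e^{-C(R+1)}$ for all $R\ge0$.*

Both theorems apply to non-Gaussian products of the mixtures in Section 2.2. For such data and any fixed $k\ge d$, the least information compatible with error $\delta$ is $\Theta(\log(1/\delta))$.

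### 3.3 Extensions and Limitations

The sharp constant is proved only for $d=k=1$. We do not show that the exponent $4/d$ is optimal for $d>1$. Theorem 2 uses full covariances, while Theorem 3 also applies to diagonal ones. All results concern a standard normal prior and population objectives, and none addresses training dynamics.

## 4 Applications

In this section $d=k=1$, and $q$ is regular and not Gaussian.

### 4.1 What a Lagrange Multiplier Selects

**Corollary 1.** *As $\lambda\to\infty$, the infimum over Gaussian models satisfies*
$$\inf(I+\lambda D)=\tfrac14\log(4eC_q\lambda)+o(1).$$
*Models within $o(1)$ of this infimum have*
$$I=\tfrac14\log(4C_q\lambda)+o(1),\qquad D=\frac{1+o(1)}{4\lambda}.$$
*The last two formulas also hold, with $D=D_{\rm KL}(Q\|P)$ and $\lambda=1/(\beta-1)$, for models within $o(\beta-1)$ of the optimal $\beta$-VAE loss (Higgins et al., 2017) as $\beta\downarrow1$.*

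Thus the dual function of information minimization is unbounded, although the constraint can be met to any positive tolerance. The leading violation $1/(4\lambda)$ does not depend on the data.

### 4.2 Bounded Information

With unrestricted conditionals, $P=Q=q(x)\gamma(z)$ is consistent and has zero information. For Gaussian conditionals, any procedure that keeps $I\le R$ leaves an error of at least $\Delta(R)>0$. This holds for the two-component experiment in the Information-Autoencoding paper, however wide the networks are. Further penalties, such as the InfoVAE penalty on the latent marginal, cannot take a model below this frontier.

## 5 Conclusion

For the non-Gaussian data considered here, a Gaussian autoencoder needs more information to become more consistent. In the scalar case we determined the exact asymptotic cost, which is governed by the Schwarzian derivative of the transport map. The sharp exponent and constant in higher dimensions remain open.

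## References

A. Alemi, B. Poole, I. Fischer, J. Dillon, R. Saurous, and K. Murphy. Fixing a broken ELBO. *ICML*, 2018.

Anonymous. The Information-Autoencoding family: A Lagrangian perspective on latent variable generative modeling. Double-blind submission.

B. Arnold and D. Strauss. Bivariate distributions with conditionals in prescribed exponential families. *J. Royal Statistical Society B*, 53, 1991.

A. Bhattacharyya. On some sets of sufficient conditions leading to the normal bivariate distribution. *Sankhyā*, 6, 1943.

M. Biroli, M. Welling, and V. Vitelli. Discovering and decoding latent mean-field structure with variational autoencoders. arXiv:2606.08694, 2026.

B. Dai and D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.

G. Friesecke, R. James, and S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.*, 55, 2002.

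I. Higgins et al. β-VAE: Learning basic visual concepts with a constrained variational framework. *ICLR*, 2017.

G. Mulcahy and S. Pal. Diffusion approximations to Schrödinger bridges on manifolds. arXiv:2512.18867, 2025.

S. Pal. On the difference between entropic cost and the optimal transport cost. arXiv:1905.12206, 2019.

P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*, 2022.

A. Shekhovtsov, D. Schlesinger, and B. Flach. VAE approximation error: ELBO and exponential families. *ICLR*, 2022.

S. Zhao, J. Song, and S. Ermon. The information autoencoding family: A Lagrangian perspective on latent variable generative models. *UAI*, 2018.

## A Examples of Admissible Data

**Example 1.** Let $q$ be a finite normal mixture on $\mathbb R$ with a common variance. Rescale so that the variance is one and the largest mean is zero. For $x>0$,
$$1-\Phi(x)=\frac{\gamma(x)}x\int_0^\infty e^{-u-u^2/(2x^2)}du.$$
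Hence both $\sqrt{-2\log(1-F(x))}$ and $\sqrt{-2\log(1-\Phi(x))}$ have the form $\sqrt{x^2+2\log x+\omega(x)}$, where $\omega$ and each of its derivatives are bounded for large $x$. Both functions have first derivative tending to one and bounded higher derivatives.

The map $g$ is the inverse of the first function composed with the second, so it has the same properties. The left tail is treated in the same way, so $q$ is regular. Products of regular densities are regular.

**Example 2.** Let $q$ be a finite normal mixture on $\mathbb R^d$ with a common covariance and at least two distinct means. Along a suitable line, $(\log q)'$ is an affine function plus $(\log\sum_iw_ie^{\alpha_it})'$, with $w_i>0$ and the $\alpha_i$ not all equal. The second function has different finite limits at $\pm\infty$, so it is not rational. Theorem 3 applies.

## B Proofs

Write $L=\log(Q/P)$. We use the Hermite polynomials $H_1(t)=t$, $H_2(t)=t^2-1$ and $H_4(t)=t^4-6t^2+3$. They are orthogonal in $L^2(\gamma)$, with $\|H_j\|^2=j!$.

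### B.1 Theorem 2 and the Upper Bound in Theorem 1

Extra latent coordinates can be left independent of everything else, so assume $k=d$. Put $a=\log\gamma$, $b=\log q$ and $\ell=\log\det G$. Then $b(g(y))=a(y)-\ell(y)$.

Let $x=g(y)$, $h=y-z$, $G_z=G(z)$ and $\bar G=\int_0^1G(z+th)\,dt$, so that $x-g(z)=\bar Gh$. Expanding the two squares in (5) gives
$$\begin{aligned}L={}&\big[a(y)-a(z)-\tfrac12h\cdot(\nabla a(y)+\nabla a(z))\big]-\tfrac12\big[\ell(y)-\ell(z)-h\cdot\nabla\ell(y)\big]-\tfrac12\nabla a(z)\cdot G_z^{-1}(\bar G-G_z)h\\&+\frac1{2\epsilon^2}\,h\cdot\big[2\bar G-G_z-G_y+(\bar G-G_z)G_z^{-1}(\bar G-G_z)\big]h\\&+\frac{\epsilon^2}8\Big[|G_z^{-1/2}\nabla a(z)|^2-|G_y^{-1/2}(\nabla a-\nabla\ell)(y)|^2\Big].\end{aligned}\tag{6}$$
This identity uses only the relation between $a$, $b$ and $g$. We will reuse it for other $a$ and $b$.

The first line is $O((1+|z|)|h|^2)$. The second is $O(|h|^4/\epsilon^2)$, by the trapezoid rule. So for $\epsilon\le1$, $|L|/\epsilon^2$ is bounded by a fixed polynomial in $|y|$ and $|h|/\epsilon$. Since $g$ is bi-Lipschitz, these variables have uniformly bounded moments of every order under both $P$ and $Q$. By (2),
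$$Pf(Q/P)\le C(P+Q)L^2,$$
and hence $D=O(\epsilon^4)$. Moreover,
$$I\le\mathbb E_qD_{\rm KL}(q(z|x)\|\gamma)=d\log(1/\epsilon)+\tfrac12\mathbb E\ell+o(1).$$
This proves Theorem 2.

Now let $d=1$, so that $Sg=\ell''-\ell'^2/2$. With coefficients evaluated at $y$, the leading terms of the three lines of (6) are
$$\tfrac14(\ell''-a'\ell')h^2,\qquad-\frac{g'\,Sg}{12\epsilon^2}h^4,\qquad\frac{\epsilon^2}{8g'}(2a'\ell'-\ell'^2).$$
Set $t=h\sqrt{g'}/\epsilon$ and expand in Hermite polynomials. The constant terms cancel, leaving
$$L=\frac{\epsilon^2}{g'}\Big(-\frac{Sg}{12}H_4(t)+\kappa H_2(t)\Big)+\text{remainder},\qquad\kappa=\frac{\ell''-a'\ell'}4-\frac{Sg}2.\tag{7}$$
The remainder is at most $\epsilon^3$ times a polynomial in $|y|$ and $|t|$.

Let $\kappa_M$ be $\kappa$ truncated to $[-M,M]$, and multiply the encoder's standard deviation by $\exp(-\epsilon^2\kappa_M/g')$. This replaces $\kappa$ by $\kappa-\kappa_M$ in (7) and preserves all the bounds above. In the variables $(y,t)$, both densities converge to $\gamma(y)\gamma(t)$. The moment bounds give uniform integrability, so
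$$D/\epsilon^4\to J/12+\mathbb E\big[(\kappa-\kappa_M)^2/g'^2\big],\qquad I\le\log(1/\epsilon)+\tfrac14\log N_q+o(1).$$
Letting $M\to\infty$ proves $\limsup e^{4R}\Delta(R)\le C_q$.

Regularity makes $C_q$ finite. If $J=0$, then $(g'^{-1/2})''=-\frac12g'^{-1/2}Sg=0$. A positive affine function on $\mathbb R$ is constant, so $q$ would be Gaussian. Hence $C_q>0$. ∎

For later use, differentiating $\ell=a-b\circ g$ twice gives
$$Sg=\big(a''-\tfrac12a'^2\big)-g'^2\,\big(b''-\tfrac12b'^2\big)\circ g.\tag{8}$$

### B.2 Three Local Lemmas

A *local pair* consists of two functions on $\mathbb R^2$,
$$P=e^{a(z)}\mathcal N(x;\mu(z),\sigma(z)^2),\qquad Q=e^{b(x)}\mathcal N(z;m(x),\tau(x)^2),$$
with $a$ and $b$ continuous. They need not have finite mass. We use the following terms.

- The *line error* is $\Lambda(x)=e^{-b(x)}\int Pf(Q/P)\,dz$, and the *total error* is $\int e^b\Lambda$.
- The pair is *normalized* if $a(0)=b(0)=m(0)=0$ and $\tau(0)=1$.
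- It is *$K_0$-tame* if $\{|z|\le K_0:\ |\mu(z)|+|\log\sigma(z)|\le K_0\}$ has measure at least one.
- A sequence is *flat* if $a,b\to0$ locally uniformly, and $\mu(z)-z$, $\log\sigma$, $m(x)-x$ and $\log\tau$ tend to zero locally in measure.

We usually omit the sequence index.

**Lemma 1.** *Take a sequence of $K_0$-tame local pairs whose total error tends to zero. Suppose $a\to a_\infty$ and $b\to b_\infty$ locally uniformly, where $a_\infty$ is a polynomial of degree at most two.*

*(a) Then $b_\infty$ is a polynomial of degree at most two.*

*(b) If the pairs are normalized, $a_\infty=b_\infty=0$ and $\Lambda(0)\to0$, then the sequence is flat after reflecting $z$ in some of its members.*

*(c) In a flat sequence, if $x_n$ is bounded and $\Lambda(x_n)\to0$, then $m(x_n)-x_n\to0$ and $\tau(x_n)\to1$.*

*Proof.* By (2), $\sqrt P-\sqrt Q\to0$ in $L^2$. By Markov's inequality, the set defining tameness contains three points $z_i$, at least $1/10$ apart, with $\int(\sqrt P-\sqrt Q)^2(x,z_i)\,dx\to0$. Along a subsequence, the $z_i$ converge, and each $\log Q(x,z_i)$ converges almost everywhere to a quadratic in $x$.

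Interpolate in $z$. For almost every $x$, the coefficients of $\log Q(x,\cdot)$ converge to those of $\Pi(x,\cdot)$, where $\Pi$ is a polynomial of degree at most two in each variable. Along a further subsequence, $\log P\to\Pi$ almost everywhere. Hence the coefficients of $\log P(\cdot,z)$ also converge for almost every $z$.

By Fatou's lemma, almost every section of $e^\Pi$ is integrable, so its quadratic coefficient is negative. Gaussian integrals are continuous in their coefficients. Therefore $e^\Pi$ has marginals $e^{a_\infty}$ and $e^{b_\infty}$. Writing $\Pi=-\frac12A_2(z)x^2+A_1(z)x+A_0(z)$, we get
$$a_\infty=A_0+A_1^2/(2A_2)-\tfrac12\log(A_2/2\pi).$$
So $A_2'/A_2$ is the derivative of a rational function, and all its residues vanish. Thus $A_2$ has no complex roots and is constant. It follows that $\deg A_1\le1$, so $\Pi$ has total degree at most two. This proves (a).

In case (b), the two marginals force $e^\Pi=\mathcal N(x;\pm z+\alpha,\sigma_\infty^2)$. Since $Q(0,\cdot)=\gamma$ and $\Lambda(0)\to0$, we have $\alpha=0$ and $\sigma_\infty=1$. Every subsequence has a further subsequence with one of these two limits, which proves (b).

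In case (c), $P(x_n,z)-\gamma(x_n-z)\to0$ locally in measure in $z$. The same then holds for $Q(x_n,z)$. Its logarithm is quadratic in $z$, and the conclusion follows. ∎

For $u,v\in L^2([-K,K];\mathbb R^2)$, define
$$T(u,v)(x,z)=\sum_{j=1}^2\big(v_j(x)-u_j(z)\big)H_j(x-z),$$
$$e_K=\inf_{u,v}\ \frac12\iint_{[-K,K]^2}\Big(\frac{H_4(x-z)}{12}-T(u,v)\Big)^2\gamma(x-z)\,dx\,dz.$$
The operator $T$ describes the first-order effect of changing the means and variances. Unmarked norms below are $L^2$ norms on the interval or the square.

**Lemma 2.** *(a) $\min_{\xi\in\mathbb R^2}(\|u-\xi\|+\|v-\xi\|)\le C_K\|T(u,v)\|$.*

*(b) $\liminf_{K\to\infty}e_K/(2K)\ge1/12$.*

*Proof.* (a) Write $T(u,v)=T_1v-T_2u$. Each $T_i$ is bounded below, because $H_1$ and $H_2$ are independent on every interval and their Gram matrix varies continuously. The operator $T_1^*T_2$ has a bounded integral kernel, so it is compact. Hence $T^*T$ is an invertible operator plus a compact one, and $T$ is bounded below on the orthogonal complement of its kernel.

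It remains to show that the kernel consists of constant pairs $u=v$. If $T_1v=T_2u$, this function is quadratic in each variable, so it is a polynomial. Expanding it in powers of $h=x-z$ shows that $u$ and $v$ are polynomials. Applying $\partial_x+\partial_z$ shows that the kernel is closed under differentiation. Its constant elements have $u=v$.

A nonconstant element would therefore yield an affine one with a common slope $\alpha\ne0$. For some $\xi\in\mathbb R^2$, it would satisfy
$$(\alpha_1h+\xi_1)h+(\alpha_2h+\xi_2)(h^2-1)\equiv0.$$
Comparing coefficients gives $\alpha=0$, a contradiction.

(b) Fix $\rho\in L^2(\gamma)$, supported in some $[-M,M]$ and orthogonal to all polynomials of degree at most three. Such functions approximate $H_4$ arbitrarily well, since compactly supported functions are dense and there are finitely many constraints.

Let $W=H_4-T(u,v)$, and let $\|W\|_\gamma$ be its norm on the square with weight $\gamma(x-z)$. Comparison with $u=v=0$ lets us assume $\|W\|_\gamma^2\le48K$.

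Integrate $W$ against $(\rho\gamma)(x-z)$ over $|z|\le K-M$. The terms in $u$ vanish. Up to sign, the term in $v_j$ is
$$\int v_j(x)\big[\chi_j(x-K+M)-\chi_j(x+K-M)\big]dx,\qquad\chi_j(t)=\int_t^\infty H_j\rho\gamma.$$
The function $\chi_j$ is supported in $[-M,M]$, and $\int\chi_j=\int tH_j\rho\gamma=0$. We may therefore subtract a constant from $v_j$ near each end. Part (a), applied on the two diagonal corner squares of side $2M$, bounds these terms by $C_\rho(1+\|W\|_\gamma)=O(\sqrt K)$. Cauchy-Schwarz now gives
$$2(K-M)\langle H_4,\rho\rangle_{L^2(\gamma)}-O(\sqrt K)\le\sqrt{2K}\,\|\rho\|_{L^2(\gamma)}\|W\|_\gamma.$$
Let $K\to\infty$ and then $\rho\to H_4$. This gives $\liminf_K\inf_{u,v}\|W\|_\gamma^2/(2K)\ge24$. Since $e_K=\inf\|W\|_\gamma^2/288$, the claim follows. ∎

**Lemma 3.** *Take a flat sequence of normalized local pairs and positive numbers $w\to0$. Suppose that on each bounded interval, eventually $|a^{(j)}|,|b^{(j)}|\le w^j$ for $j=1,2,3$. Put*
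$$s=\big(a''-\tfrac12a'^2-b''+\tfrac12b'^2\big)(0),\qquad E_K=\Lambda(0)+\int_{-K}^K\Lambda,\qquad\eta=\sqrt{E_1}+w^2.$$

*(a) For each fixed $K$, $E_K\ge e_Ks^2-o(w^4)$.*

*(b) Eventually, each of $[\frac12,1]$ and $[-1,-\frac12]$ contains a point $x$ with*
$$\Lambda(x)\le C\int_{-1}^1\Lambda,\qquad|m(x)-x|\le C(\eta+w),\qquad\Big|\log\tau(x)+\frac{a(m(x))-b(x)}2\Big|\le C\eta,$$
*where $C$ is an absolute constant.*

*Proof.* We compare with an explicit reference pair. In this proof, let $g$ solve $e^{b(g)}g'=e^a$ with $g(-b'(0)/2)=0$. On bounded intervals, $g(z)-z$ and $\ell=\log g'$ are $O(w)$, and $\ell^{(j)}=O(w^j)$ for $j=1,2,3$.

Form the pair (5) with $\epsilon=1$ and with $a,b$ in place of $\log\gamma,\log q$. Mark its quantities by a star. Then $m^*(0)=0$ and $\log\tau^*(0)=O(w^2)$. Every Taylor remainder in the passage from (6) to (7) is $O(w^3)$, and (8) gives $Sg=s+O(w^3)$. So on $[-K,K]^2$,
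$$L^*=-\tfrac s{12}H_4(x-z)+\kappa_0H_2(x-z)+O(w^3),$$
for a constant $\kappa_0=O(w^2)$.

Let $u=(\mu-\mu^*,\log(\sigma/\sigma^*))$ and $v=(m^*-m,\log(\tau/\tau^*))$. By flatness, there are sets $Z,X\subset[-K,K]$, with complements of measure $o(1)$, on which $u$ and $v$ respectively tend to zero uniformly. Since $v(0)=O(w^2)$, we may take $0\in X$. Redefine $u$ and $v$ as zero off these sets, and put $U=\|u\|+\|v\|$. Uniformly on $X\times Z$,
$$L=L^*+T(u,v)+o(|u|+|v|),\qquad Pf(Q/P)=\big(\tfrac12+o(1)\big)L^2\gamma(x-z).\tag{9}$$
On the rest of the square, $T(u,v)$ has norm $o(U)$.

Put $\eta_K=\sqrt{E_K}+w^2$. By (9), $\|T(u,v)\|\le C_K\eta_K+o(U)$. Lemma 2(a) gives a bound of the same form for $\|u-\xi\|+\|v-\xi\|$, for some constant $\xi$. On the line $x=0$, (9) gives
$$\|u_1(z)H_1(-z)+u_2(z)H_2(-z)\|\le C_K\eta_K+o(U).$$
Thus $|\xi|$ obeys such a bound too. Absorbing the $o(U)$ terms yields $U\le C_K\eta_K$.

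For (a), note that $s=O(w^2)$. By passing to subsequences we may assume $E_K=O(w^4)$, since otherwise the claim is immediate. Then, in $L^2$ of the square,
$$L\,\mathbf 1_{X\times Z}=-\tfrac s{12}H_4+T\big(u,v+(0,\kappa_0)\big)+o(w^2).$$
Part (a) follows from (9) and the definition of $e_K$.

For (b), take $K=1$. Markov's inequality gives a point $x\in X$ in either interval with $\Lambda(x)\le C\int_{-1}^1\Lambda$ and $|v(x)|\le C\eta$. With $y=g^{-1}(x)$, we have $y=x+O(w)$, $m^*(x)=y+O(w)$, and exactly
$$\log\tau^*(x)+\tfrac12\big(a(y)-b(x)\big)=0.$$
Since $|a'|\le w$, the other two estimates follow. ∎

### B.3 The Lower Bound in Theorem 1

Consider a sequence of models and budgets $R\ge1$ such that
$$I\le R,\qquad\delta:=D\to0,\qquad\delta=O(e^{-4R}).$$
We will find numbers $\epsilon\to0$ with
$$\delta\ge\big(J/12-o(1)\big)\epsilon^4,\qquad I\ge\log(1/\epsilon)+\tfrac14\log N_q-o(1).\tag{10}$$
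The second inequality rules out bounded $R$, so $\Delta(R)>0$ for every $R$. Together the inequalities give $\liminf e^{4R}\delta\ge C_q$. Thus (10) completes the proof.

Regard each model as a local pair, so that $\delta=\int\Lambda q$. Define
$$\nu(x)=\tau(x)\gamma(m(x)),\qquad r(x)=\nu(x)/q(x),\qquad\epsilon(x)=\sqrt{\tau(x)r(x)}.$$
To form the *chart at $x$*, substitute $(x+r(x)\tilde x,\ m(x)\pm\tau(x)\tilde z)$ into both densities and multiply them by $r(x)\tau(x)/\nu(x)$. The result is a normalized local pair. It has the same line errors, and its total error is $\delta/\nu(x)$.

**Step 1: a pointwise information bound.** Let $q_Z$ be the latent marginal of $Q$. Put $A=q(\cdot|x)$ and $i(x)=D_{\rm KL}(A\|q_Z)\ge0$, so that $I=\int iq$. For $\zeta>0$,
$$\frac{q_Z}A\le\Big(\frac\gamma A+\zeta\Big)\Big(1+\frac{|q_Z-\gamma|}{\zeta A}\Big).$$
At $z=m+\tau t$ we have $\gamma/A\le\sqrt{2\pi}\,\nu\,e^{t^2/2+|m\tau t|}$. Also $\|q_Z-\gamma\|_1\le C\sqrt\delta$, by (2). Taking logarithms and averaging under $A$ gives
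$$i(x)\ge-\log\big(\sqrt{2\pi}\,\nu(x)+\zeta\big)-\tfrac12-|m(x)|\tau(x)-C\sqrt\delta/\zeta.\tag{11}$$

**Step 2: a starting point.** The set $\{i\le1.001R\}$ has $q$-mass at least $1/1001$. Let $\mathcal E$ be the event that $|L|\le1$ and that $|z|$, $|x-\mu(z)|/\sigma(z)$ and $|z-m(x)|/\tau(x)$ are all at most $B$. Since $\|P-Q\|_1\to0$, a large fixed $B$ makes $Q(\mathcal E)$ eventually as close to one as we wish. By Markov's inequality, there is a point $x_0$ with
$$i(x_0)\le1.001R,\qquad|x_0|\le B,\qquad\Lambda(x_0)\le B\delta,\qquad Q(\mathcal E\mid x_0)\ge\tfrac12.$$

The last condition bounds $m(x_0)$ and $\tau(x_0)$. Hence $\epsilon:=\epsilon(x_0)$ is comparable to each of $\tau(x_0)$, $r(x_0)$ and $\nu(x_0)$. On the section of $\mathcal E$ at $x_0$, the bound $|L|\le1$ gives $\sigma(z)\asymp\epsilon$, and then $|\mu(z)-x_0|\le C\epsilon$. In the chart, this section has Gaussian measure at least $1/2$, so its length exceeds one. The chart is therefore $K_0$-tame for a fixed $K_0\ge2$.

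We claim that $\epsilon\to0$. Otherwise, pass to a subsequence on which $x_0$, $m(x_0)$ and $\tau(x_0)$ converge, the last to a positive limit. Lemma 1(a) would then make $\log q$ quadratic.

Apply (11) at $x_0$ with $\zeta=\sqrt\delta$, or let $\zeta\downarrow0$ if $\delta=0$. Since $\sqrt\delta=o(e^{-1.001R})$, we get $\epsilon\ge ce^{-1.001R}$. So eventually
$$\delta\le\epsilon^{3.99}.\tag{12}$$

**Step 3: continuing the strip.** Put $\theta=\epsilon^{1/10}$. Call $x$ an *anchor* if its chart is $K_0$-tame and
$$\Lambda(x)\le\epsilon,\qquad\epsilon/2\le\epsilon(x)\le2\epsilon,\qquad q(x)\ge\theta,\qquad\gamma(m(x))\ge\theta.$$
The point $x_0$ is eventually an anchor. In general,
$$\nu=\epsilon(x)\sqrt{q\,\gamma(m)},\qquad\tau=\epsilon(x)\sqrt{q/\gamma(m)},\qquad r=\epsilon(x)\sqrt{\gamma(m)/q}.$$
So at an anchor, $\epsilon\theta/2\le\nu\le C\epsilon$. Also $|x|$ and $|m|$ are $O(\sqrt{\log(1/\theta)})$.

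Regularity gives $(\log q)^{(j)}(x)=O(1+|x|)$ for $j=1,2,3$. For a large fixed $C_1$, the derivative bounds of Lemma 3 therefore hold in the chart with
$$w=C_1\big(\tau(1+|m|)+r(1+|x|)\big)\le\epsilon/\theta.$$
Lemmas 1(b), 1(c) and 3 now apply to every sequence of anchors, one from each model. Choosing a worst anchor in each model shows that their conclusions hold uniformly over anchors. Reflect $z$ globally, if necessary, so that the flat chart at $x_0$ has sign $+$.

From an anchor $x_j$ with $j\ge0$, use Lemma 3(b) to choose $x_{j+1}\in x_j+r_j[\frac12,1]$. Subscripts denote values at $x_j$. Construct $x_{-1},x_{-2},\ldots$ to the left in the same way. In each direction, stop at the first point that is not an anchor.

Each step crosses $q$-mass at least $\nu_j/3$, so there are $O(\epsilon^{-1.1})$ steps. Every selected point has $\Lambda\le C\delta/(\epsilon\theta)$, and the same bound holds for $\int_{-1}^1\Lambda$ in an anchor's chart. By (12), $\eta_j\le\epsilon^{1.4}$.

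The chart at a new point differs from the previous chart by a diagonal translation and an affine map tending to the identity. It is therefore flat with sign $+$, and $K_0$-tame. In particular, $m_j$ increases with $j$.

The last expression in Lemma 3(b) is the change in $\log\epsilon(x)$ over one step. Summing these changes gives, uniformly along the chain,
$$\epsilon(x_j)=\big(1+O(\epsilon^{0.3})\big)\epsilon.$$
Hence the chain can stop only because $q(x)$ or $\gamma(m(x))$ falls below $\theta$.

Over one step, the increments of $F(x)$ and $\Phi(m(x))$ differ by $O(\nu_j(\eta_j+w_j))$. Since $\sum\nu_j=O(1)$,
$$F(x_j)-\Phi(m_j)=\omega+O(\epsilon/\theta),\qquad\omega:=F(x_0)-\Phi(m_0).\tag{13}$$

**Step 4: adding the local costs.** Give the anchor $x_j$ the weight $\pi_j=q(x_j)(x_{j+1}-x_j)$. We claim that for fixed $K$ and any set $\mathcal J$ of anchors in the chain, eventually
$$(2K+C)\,\delta\ge\sum_{j\in\mathcal J}\pi_j\big(e_Ks_j^2-o(w_j^4)\big),\tag{14}$$
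where $C$ is independent of $K$. Here, with $b=\log q$,
$$s_j=-\tau_j^2\big(1+m_j^2/2\big)-r_j^2\big(b''-\tfrac12b'^2\big)(x_j).$$

To prove (14), multiply Lemma 3(a) by $\pi_j$ and sum. The integral part of $\pi_jE_K$ is
$$(1+o(1))\,\frac{x_{j+1}-x_j}{r_j}\int_{|x-x_j|\le Kr_j}\Lambda q.$$
Since $r_{j+1}/r_j\to1$ uniformly, we have $|r_i-r_j|\le o(1)|x_i-x_j|$. So all windows containing a given $x$ have the same width up to a factor $1+o(1)$. Their coefficients sum to at most $2K+1+o(1)$, and the integral parts total at most $(2K+2)\delta$.

For $j\ne0$, the remaining term $\pi_j\Lambda(x_j)$ is at most a constant times $\int\Lambda q$ over the unit window from which $x_j$ was selected. These windows have bounded overlap, by the case $K=1$. Also $\pi_0\Lambda(x_0)=O(\delta)$. This proves (14).

**Step 5: the quantile shift is small.** We show that eventually $|\omega|\le\theta^{1/4}$. Suppose that $\omega>\theta^{1/4}$ along a subsequence. The negative case is symmetric and uses the right end of the chain.

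For $j\le0$, (13) gives $F(x_j)\ge\omega/2$. Regularity gives $q\ge cF$ on $(-\infty,B]$, so $q(x_j)\ge c\theta^{1/4}$. The left end must therefore occur because $\gamma(m)<\theta$, with $m<0$.

Let $\mathcal J$ consist of the anchors with $j\le0$ and $\gamma(m_j)\le2\theta$. The interval $\{m<0:\theta\le\gamma(m)\le2\theta\}$ has Gaussian mass at least $c\theta/\sqrt{\log(1/\theta)}$. Each step has mass $O(\epsilon)$, so (13) gives $\sum_{\mathcal J}\pi_j\ge\theta^{1.1}$. On $\mathcal J$,
$$\tau_j^2\ge c\,\epsilon^2\theta^{-3/4},\qquad r_j/\tau_j=O(\theta^{3/4}),\qquad|s_j|\asymp\tau_j^2(1+m_j^2)\asymp w_j^2.$$
Fix $K$ with $e_K>0$. Then (14) gives $\delta\ge c\,\epsilon^4\theta^{-0.4}=c\,\epsilon^{3.96}$, which contradicts (12).

At the left end of the chain, one of $F(x)$ and $\Phi(m)$ is $O(\theta)$. At the right end, one of them is $1-O(\theta)$. By (13), the chain therefore spans all but $O(\theta^{1/4})$ of the data mass. Moreover, $m_j=g^{-1}(x_j)+o(1)$ uniformly on compact sets.

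**Step 6: proof of (10).** On a compact set, $w_j=O(\epsilon)$. With $y_j=g^{-1}(x_j)$, we have $\tau_j^2\sim\epsilon^2/g'(y_j)$ and $r_j^2\sim\epsilon^2g'(y_j)$. By (8),
$$s_j=\epsilon^2\,(Sg/g')(y_j)+o(\epsilon^2).$$
The right side of (14) is then a Riemann sum. Enlarge the compact set, let $K\to\infty$, and apply Lemma 2(b). This gives $\liminf\delta/\epsilon^4\ge J/12$.

For the information, consider points $x$ in the span of the chain with $\Lambda(x)\le\epsilon$. The excluded mass is at most $O(\theta^{1/4})+\delta/\epsilon=o(1/\log(1/\epsilon))$. Each such $x$ lies in the unit window of an anchor. By Lemma 1(c), uniformly over these points,
$$\nu(x)=(1+o(1))\,\epsilon\sqrt{q(x)\gamma(m(x))}\ge\epsilon\theta/3,\qquad|m(x)|\tau(x)\to0.$$
Taking $\zeta=\epsilon^{3/2}$ in (11) gives
$$i(x)\ge\log(1/\epsilon)-\tfrac12\log\big(q(x)\gamma(m(x))\big)-\tfrac12\log(2\pi e)-o(1).$$
The second term is bounded below. On compact sets it converges uniformly to $-\log\gamma(y)+\frac12\log g'(y)$, where $y=g^{-1}(x)$. This limit has mean $\frac12\log(2\pi e)+\frac14\log N_q$. Integrating, and using $i\ge0$ on the excluded set, proves the second inequality in (10). ∎

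### B.4 Theorem 3

The plan is to approximate the derivative of $\log q$, locally, by a rational function of bounded degree.

**A test for rationality.** Rotate so that the given line has direction $\mathbf e_1$, and put $n=4k+1$. Let $\varphi_x(t)=\partial_1\log q(x+t\mathbf e_1)$. Let $\mathcal W(x)$ be the Wronskian at $t=0$ of the functions $t^j$ and $t^j\varphi_x(t)$, for $0\le j\le n$.

This is a fixed polynomial in the first $N=2n+2$ derivatives of $\log q$ in direction $\mathbf e_1$. It vanishes if $\varphi_x$ is replaced by a ratio of polynomials of degree at most $n$.

Translating $t$ changes the list of functions by a matrix of determinant one, so $\mathcal W(x+t\mathbf e_1)$ is their Wronskian at $t$. On the given line, the functions are analytic and linearly independent. Hence $\mathcal W\not\equiv0$, and by analyticity $\mathcal W\ne0$ almost everywhere.

Now take a model with $I\le R$ and $D\le\delta$, where $\delta>0$. Below, $M$ denotes a quantity $e^{C(R+1)}$. Its constant may grow from line to line but depends only on $q$, $k$ and $f$. We must prove $\delta\ge1/M$, so we may assume $\delta\le1/M$ whenever needed.

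**A set of controlled pairs.** The information density $\log(Q/(q\,q_Z))$ has mean at most $R$ under $Q$, and its negative part has mean at most one. Also $\|P-Q\|_1\le C\sqrt\delta$, so $q_Z(z)\le2\gamma(z)$ with probability $1-O(\sqrt\delta)$. By Markov's inequality, there is a set $\mathcal E$ with $Q(\mathcal E)\ge1/2$ on which:

- $|x|,|z|\le C$, $\ |\mathcal W(x)|\ge1/C$, $\ |L|\le1$ and $Q\le M$;
- both standardized Gaussian residuals have norm at most $C$;
- each of $q(\cdot|x)$ and $p(\cdot|z)$ gives mass at least $1/2$ to the ball of radius $C$.

The third property bounds $V(x)$ and $\Sigma(z)$ above. On $\mathcal E$ we have $Q\asymp(\det V)^{-1/2}$ and $P\asymp(\det\Sigma)^{-1/2}$. Therefore $Q\ge1/C$, both covariances have eigenvalues in $[1/M,C]$, and both means are bounded. The Lebesgue measure of $\mathcal E$ is at least $1/M$.

Partition space into product cubes of side $1/M$. Choose the side so small that, for $(x,z)\in\mathcal E$, the function $\log Q(x,\cdot)$ varies by at most one on the cube containing $z$. Some product cube meets $\mathcal E$ in measure at least $1/M$.

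Let $X$ and $Z$ consist of the points whose sections of this intersection have positive measure. Each has measure at least $1/M$. We have $Q\ge1/C$ on $X\times Z$, and the coefficients of $\log P(\cdot,z)$ are at most $M$ for $z\in Z$.

**Interpolation in $z$.** After removing at most half of $Z$, every $z\in Z$ satisfies $\int(\sqrt P-\sqrt Q)^2dx\le M\delta$. Choose nodes $z_i\in Z$ for interpolating quadratics on $\mathbb R^k$, such that their Lagrange polynomials $l_i$ have coefficients at most $M$. This is possible because the interpolation determinant is a fixed nonzero polynomial in the nodes. Within a fixed ball, the set where its modulus is below $t$ has measure $O(t^c)$.

After removing at most half of $X$, we have $|L(x,z_i)|\le M\sqrt\delta$ for all $x\in X$ and all $i$. Define
$$\Pi(x,z)=\sum_il_i(z)\log P(x,z_i)=-\tfrac12z\cdot A_2(x)z+A_1(x)\cdot z+A_0(x).$$
The entries of the $A_j$ are quadratics with coefficients at most $M$. For $x\in X$, the coefficients of $\Pi(x,\cdot)$ are within $M\sqrt\delta$ of those of $\log Q(x,\cdot)$. In particular, $A_2\succeq c\,\mathrm{Id}$ within distance $1/M$ of $X$. On that neighborhood,
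$$\Psi(x):=\log\int e^{\Pi(x,z)}dz=A_0+\tfrac12A_1\cdot A_2^{-1}A_1-\tfrac12\log\det(A_2/2\pi)$$
has derivatives up to order $N+1$ bounded by $M$. On $X$ we have $|\Psi-\log q|\le M\sqrt\delta$. Along any line, $\Psi'$ is a ratio of polynomials of degree at most $n$.

**Interpolation in $x$.** By Fubini's theorem, some line parallel to $\mathbf e_1$ meets $X$ in length at least $1/M$. Put $\rho=\delta^{1/(2N+2)}$. Some interval of length $\rho$ on this line contains $N+1$ points of $X$ spaced at least $\rho/M$ apart. Let $x_*$ be one of them.

The Taylor polynomial of degree $N$ of $\Psi-\log q$ at $x_*$ is at most $M(\sqrt\delta+\rho^{N+1})=2M\rho^{N+1}$ in modulus at these points. By interpolation, all its coefficients are at most $M\rho$. The Wronskian expression vanishes for $\Psi$, so
$$1/C\le|\mathcal W(x_*)|\le M\rho.$$
Hence $\delta\ge1/M$. ∎

### B.5 Corollary 1

Taking $R=\frac14\log(4C_q\lambda)$ in Theorem 1 gives the upper bound on the infimum. Any near-minimizers then have $D=O(\log\lambda/\lambda)\to0$. Theorem 1 implies $I\to\infty$ and $D\ge(C_q-o(1))e^{-4I}$. With $t=4I-\log(4C_q\lambda)$,
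$$I+\lambda D\ge\tfrac14\big[\log(4C_q\lambda)+t+(1-o(1))e^{-t}\big].$$
The function $t+e^{-t}$ has its unique minimum, equal to one, at $t=0$. This gives the value of the infimum and forces $t\to0$ and $\lambda D\to1/4$.

The $\beta$-VAE loss minus the data entropy equals
$$D+(\beta-1)\big(I+D_{\rm KL}(q_Z\|\gamma)\big),$$
and $0\le D_{\rm KL}(q_Z\|\gamma)\le D$. After division by $\beta-1$, it lies between $I+\lambda D$ and $I+(\lambda+1)D$. The infima of these two expressions differ by $o(1)$, so the same conclusions hold. ∎
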